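\documentclass{article}

\usepackage{amsthm,amsmath,amssymb,mathtools,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\KB}{\mathcal{K}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\bfK}{\mathbf{K}\,}
\newcommand{\Not}{\mathbf{not}\,}
\newcommand{\OB}[1]{\mathsf{OB}_{\OO,#1}}
\newcommand{\Mod}{\mathrm{Mod}}
\newcommand{\Th}{\mathrm{Th}}
\newcommand{\head}{\mathit{head}}
\newcommand{\bodyp}{\mathit{body}^{+}}
\newcommand{\bodyn}{\mathit{body}^{-}}
\newcommand{\add}{\mathit{add}}
\newcommand{\extract}{\mathit{extract}}
\newcommand{\filter}{\mathit{filter}}
\newcommand{\lfp}{\mathbf{lfp}\,}
\newcommand{\co}[1]{{#1}^{\mathbf{c}}}
\newcommand{\vt}{\mathbf{t}}
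\newcommand{\vu}{\mathbf{u}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\define}{\coloneqq}

\title{A Short Proof of a Corrected Stable Fixpoint Theorem for Hybrid MKNF
Knowledge Bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Killen and You state that the 3-valued models of a hybrid MKNF knowledge base
are the consistent stable fixpoints of their recurrent approximator that pass
a satisfiability test. We show that this statement, as printed, fails in both
directions, and we give a short proof of a corrected statement for the same
approximator and the same test. The correction requires that the model induces
the fixpoint, that the false atoms of the fixpoint are not justified
circularly, and that the approximator's filter is safe. Safety holds whenever
false atoms are passed to the ontology one at a time, and for every filter when
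the ontology consists of Horn clauses. None of the three requirements can be
dropped, but the second is not needed for the least stable fixpoint or for
two-valued fixpoints. The only outside result used in the proof is the
Knaster--Tarski theorem.
\end{abstract}

\section{Introduction}\label{sec-intro}

Approximation fixpoint theory (AFT)~\cite{DMT} describes a nonmonotonic
semantics by the fixpoints of a stable revision operator. This operator revises
a pair $(T,P)$, where $T$ holds the true atoms and $P$ the possibly true ones.
Killen and You~\cite{KY23} let stable revision also consult the atoms that were
found to be false in an earlier round. They define such a \emph{recurrent
approximator} $\Phi$ for hybrid MKNF knowledge bases. It blocks the derivation
of an atom that would force a false atom to hold, and a parameter called the
\emph{filter} selects the sets of false atoms that it may pass to the ontology.

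The main theorem of their paper~\cite[Section~6]{KY23} says that $(T,P)$
determines a 3-valued MKNF model exactly when $T\subseteq P$, the pair is a
stable fixpoint of $\Phi$, and the upper bound $P^*$ computed without blocking
is consistent with the ontology. Our aim is a simple proof of this theorem. We
cannot prove it as printed, because in that form it is
false.\footnote{We refer throughout to the arXiv version of July 2023, and make
no claim about the later paper~\cite{KY25}. Our proofs are collected in
Appendix~\ref{appendix}.}

\begin{example}\label{ex-running}
Take the empty ontology and the rules
\[
 1.\ \ \bfK b\leftarrow\Not b. \qquad
 2.\ \ \bfK a\leftarrow\Not b. \qquad
 3.\ \ \bfK c\leftarrow\bfK a.
\]
The pair $(\emptyset,\{b\})$ is not a model, since rule~2 has an undefined body
and a false head. Yet it is a stable fixpoint of $\Phi$. Because $c$ is false,
rule~3 blocks $a$, and because $a$ is blocked, $c$ stays false. The consistency
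test cannot detect this circle, as the ontology is empty. The calculation is
given in Example~\ref{ex-circular}.
\end{example}

We prove the theorem with three amendments, leaving $\Phi$ and the consistency
test unchanged (Theorem~\ref{main}). First, the fixpoint must be
\emph{noncircular}: with $T$ held fixed, its false atoms can be recovered
starting from none. Second, the filter must be \emph{safe}, which is always the
case if it selects at most one atom at a time. Third, the model must induce
$(T,P)$, which was presumably intended. Examples show that no amendment can be
omitted. Given the last two, the first is not needed for the least stable
fixpoint or when $T=P$ (Corollary~\ref{cor-least}). It can also be built into
the approximator without changing the least stable fixpoint
(Corollary~\ref{cor-built-in}).

The proof has two steps. The maximality condition for MKNF models ranges over
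a family of pairs that has a greatest member, which we write down. A pair is
therefore a model exactly when it equals this member
(Lemma~\ref{lem-models}). Next, if $P^*$ contains $T$ and is consistent, then
noncircular blocking with a safe filter removes nothing from $P^*$
(Lemma~\ref{lem-inert}). Each step serves both directions of the theorem.

The characterization in the first step is essentially known, and only its short
derivation is our concern. Liu and You~\cite{LY17} characterize 3-valued models
through an intermediate notion of stable partition, and recast the result in
AFT~\cite{LY21}. Sheela et al.~\cite{SRG} also pass through stable partitions,
while Killen and You~\cite{KY22} use head-cuts in order to cover disjunctive
rules. The argument in~\cite{KY23} refers to~\cite{LY21} for its final part. We
need neither intermediate notion, no induction over the stages of an operator,
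and none of these results. We do reuse several ideas. The operator $\Gamma$
below is that of Knorr et al.~\cite{KAH}, after Van Gelder~\cite{VG}. Motik and
Rosati~\cite{MR} obtain the model of a positive knowledge base from a least
fixpoint. Reading a 3-valued rule as two 2-valued rules is standard for partial
stable models~\cite{Prz,DMT}. The observation that blocking should spare the
atoms of a model comes from the forward direction in~\cite{KY23}, and Ji et
al.~\cite{JLY} already test false atoms one at a time.

Sections~\ref{sec-prelim} and~\ref{sec-mknf} fix the notation for fixpoints and
for hybrid MKNF. Section~\ref{sec-approx} recalls $\Phi$ and the printed
statement. Section~\ref{sec-main} gives the corrected theorem, the
counterexamples, and the corollaries.

\section{Preliminaries}\label{sec-prelim}

We use the Knaster--Tarski theorem~\cite{Tarski} in the following form. A
monotone operator $f$ on a complete lattice has a least fixpoint $\lfp f$,
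which lies below every $x$ with $f(x)\preceq x$. It also has a greatest
fixpoint, which lies above every $x$ with $x\preceq f(x)$. Consequently, if $f$
and $g$ are monotone and $f\preceq g$ pointwise, then the least (resp.\
greatest) fixpoint of $f$ lies below that of $g$.

Let $A$ be a set, and write $\co X\define A\setminus X$ for $X\subseteq A$. The
\emph{tetralattice} of~\cite{KY23} is $\wp(A)^4$ with the ordering
\[
 (T,F,U,P)\preceq^4_p(T',F',U',P')
 \iff T\subseteq T',\ F\subseteq F',\ U'\subseteq U,\ P'\subseteq P.
\]
We put $(T,P)^4\define(T,\co P,\co T,P)$. Subscripts denote projections, and a
dot marks the argument of an operator. A \emph{recurrent approximator} is a
$\preceq^4_p$-monotone operator $o$ with $o(T,F,U,P)_{2,3}=(\co P,\co T)$. Its
\emph{stable revision operator} is
\[
 S(o)(T,F,U,P)\define
 \big(\lfp o(\cdot,(U,P))_{1,2},\ \lfp o((T,F),\cdot)_{3,4}\big),
\]
where both least fixpoints are taken in $\wp(A)^2$ under componentwise
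inclusion. The fixpoints of $S(o)$ are the \emph{stable fixpoints} of $o$.

\section{Hybrid MKNF Knowledge Bases}\label{sec-mknf}

We recall the 3-valued semantics of Knorr et al.~\cite{KAH} in the form used
in~\cite{KY23}. A \emph{knowledge base} $\KB=(\OO,\PP)$ has an ontology $\OO$,
with first-order translation $\pi(\OO)$, and a finite set $\PP$ of ground rules
\[
 \bfK h\leftarrow\bfK p_1,\dots,\bfK p_j,\ \Not n_1,\dots,\Not n_k .
\]
We identify $\bfK a$ with $a$. For such a rule $r$, we thus write
$\head(r)=h$, $\bodyp(r)=\{p_1,\dots,p_j\}$ and
$\bodyn(r)=\{n_1,\dots,n_k\}$. From now on $A=\mathbf{KA}(\KB)$ is the set of
atoms occurring in $\PP$. First-order interpretations obey the standard name
assumption~\cite{MR}, and entailment and consistency refer to these
interpretations. For $X,B\subseteq A$ and a set $W$ of interpretations, let
\begin{align*}
 \OB{X}&\define\{\pi(\OO)\}\cup X, &
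 \OB{X,B}&\define\OB{X}\cup\{\neg b\mid b\in B\},\\
 \Mod(X)&\define\{I\mid I\models\OB{X}\}, &
 \Th(W)&\define\{a\in A\mid I\models a\text{ for all }I\in W\}.
\end{align*}
Both $\Mod$ and $\Th$ reverse inclusions. The set $\Th(\Mod(X))$ consists of
the atoms entailed by $\OB{X}$, and so it contains $X$.

An \emph{MKNF interpretation} is a pair $(M,N)$ of sets of interpretations with
$\emptyset\ne N\subseteq M$. It \emph{induces} the pair $(\Th(M),\Th(N))$. Let
$(M,N)$ induce $(T,P)$, and let $(M',N')$ be any MKNF interpretation. Whatever
$I$ is, the MKNF structure $(I,\langle M',N'\rangle,\langle M,N\rangle)$
assigns the truth values $\vf<\vu<\vt$ as follows.
\[
\begin{array}{c|cc}
 & \text{is $\vt$ iff} & \text{is at least $\vu$ iff}\\ \hline
 \bfK a & a\in\Th(M') & a\in\Th(N')\\
 \Not a & a\notin P & a\notin T
\end{array}
\]
The value of a body is the minimum of the values of its members, and is $\vt$
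for the empty body. We say that $(M',N')$ \emph{satisfies $\KB$ relative to}
$(M,N)$ if all members of $M'$ satisfy $\pi(\OO)$ and, in each rule, the value
of the head is at least that of the body. This says precisely that the
structure assigns $\vt$ to the MKNF formula
$\pi(\KB)=\pi(\PP)\land\bfK\pi(\OO)$.

\begin{definition}\label{def-model}
An MKNF interpretation $(M,N)$ is a \emph{(3-valued) MKNF model} of $\KB$ if it
satisfies $\KB$ relative to itself, and no other MKNF interpretation $(M',N')$
with $M\subseteq M'$ and $N\subseteq N'$ satisfies $\KB$ relative to $(M,N)$.
\end{definition}

\section{The Recurrent Approximator}\label{sec-approx}

A \emph{filter} is a $\subseteq$-monotone function
$\filter:\wp(A)\to\wp(\wp(A))$. Let
\begin{align*}
 \add(X,Y)\define{}&\Th(\Mod(X))\\
 &\cup\{\head(r)\mid r\in\PP,\ \bodyp(r)\subseteq X,\
        \bodyn(r)\cap Y=\emptyset\},
\end{align*}
and let $\extract(T,F,X)$ be the set of all $a\in A$ for which one of the
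following holds.
\begin{itemize}
\item[(E0)] There is $B\in\filter(F)$ with $B\subseteq F$ such that $\OB{X,B}$
 is consistent and $\OB{T,B}\models\neg a$.
\item[(E1)] There is $r\in\PP$ with $\head(r)\in F$, $\bodyn(r)\subseteq F$ and
 $\bodyp(r)\subseteq T\cup\{a\}$.
\end{itemize}
The approximator of Killen and You is\footnote{Our $\add$ and $\extract$ are
their $\add_0\cup\add_1$ and $\extract_0\cup\extract_1$. The unions
in~\cite{KY23} are printed with upper index $2$, but no function with that
index is defined there.}
\[
 \Phi(T,F,U,P)\define
 \big(\add(T,P),\ \co P,\ \co T,\ \add(P,T)\setminus\extract(T,F,P)\big).
\]
Directly from the definitions, $\add(X,Y)$ is monotone in $X$ and antitone in
$Y$, while $\extract(T,F,X)$ is monotone in $T$ and $F$ and antitone in $X$.
Hence $\Phi$ is a recurrent approximator, and we may define
\[
 \Gamma(Y)\define\lfp\add(\cdot,Y),\qquad
 \Lambda(T,F)\define\lfp\big(X\mapsto\add(X,T)\setminus\extract(T,F,X)\big).
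\]
Comparing operators pointwise shows that $\Gamma$ and $\Lambda$ are antitone in
every argument, and that
\begin{equation}\label{eq-below}
 \Lambda(T,F)\subseteq\Gamma(T).
\end{equation}
Since $X\subseteq\Th(\Mod(X))\subseteq\add(X,Y)$ for all $X$, we also have
\begin{equation}\label{eq-closed}
 \Th(\Mod(\Gamma(Y)))=\Gamma(Y).
\end{equation}
In each of the two least fixpoints that make up $S(\Phi)$, one component is
constant and the other does not depend on it. Therefore
\begin{equation}\label{eq-stable}
 S(\Phi)(T,F,U,P)=\big(\Gamma(P),\ \co P,\ \co T,\ \Lambda(T,F)\big).
\end{equation}
So $S(\Phi)$ is $\preceq^4_p$-monotone, and its fixpoints are the tuples
$(T,P)^4$ with $T=\Gamma(P)$ and $P=\Lambda(T,\co P)$. In the same way, the set
$P^*$, defined in~\cite{KY23} as the first component of
$\lfp\Phi(\cdot,(\co P,T))_{1,2}$, is simply $\Gamma(T)$.

The theorem printed in~\cite{KY23} asserts, for every filter and all
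$T,P\subseteq A$, that $(\Mod(T),\Mod(P))$ is an MKNF model iff $T\subseteq P$,
the tuple $(T,P)^4$ is a fixpoint of $S(\Phi)$, and $\OB{P^*}$ is consistent.
We call these three the \emph{printed conditions}.

\section{Stable Fixpoints and Models}\label{sec-main}

We first describe the models without reference to blocking.

\begin{lemma}\label{lem-models}
An MKNF interpretation $(M,N)$ that induces $(T,P)$ is an MKNF model of $\KB$
iff $M=\Mod(\Gamma(P))$ and $N=\Mod(\Gamma(T))$. Consequently, every MKNF model
equals $(\Mod(T),\Mod(P))$ for the pair $(T,P)$ that it induces. For arbitrary
$T,P\subseteq A$, the pair $(\Mod(T),\Mod(P))$ is an MKNF model that induces
$(T,P)$ iff
\begin{equation}\label{eq-star}
 T\subseteq P,\quad T=\Gamma(P),\quad P=\Gamma(T),\quad
 \text{and $\OB{P}$ is consistent.}\tag{$\star$}
\end{equation}
\end{lemma}

Blocking calls for two definitions. Condition (E0) treats atoms that are
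individually not entailed as if they could all be false together. The first
definition asks that this be legitimate.

\begin{definition}\label{def-safe}
A filter is \emph{safe} for $\KB$ if $\OB{Q,B}$ is consistent whenever $\OB{Q}$
is consistent, $Q=\Th(\Mod(Q))$, $B\in\filter(\co Q)$ and $B\subseteq\co Q$.
\end{definition}

A filter that selects only sets of at most one atom is safe for every knowledge
base, because $b\notin\Th(\Mod(Q))$ means that $\OB{Q,\{b\}}$ is consistent.
Thus any filter becomes safe once its larger sets are discarded. If $\pi(\OO)$
consists of universally quantified Horn clauses, then every filter is safe: the
least Herbrand model of $\OB{Q}$ falsifies all of $\co Q$.

For the second definition, hold $T$ fixed and feed the complement of each upper
bound back in as the set of false atoms. This gives the monotone operator
$Y\mapsto\Lambda(T,\co Y)$. Iterating it from $Y=A$, where no atom is assumed
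false, reaches its greatest fixpoint in at most $|A|$ steps.

\begin{definition}\label{def-noncircular}
Let $\Omega(T)$ be the greatest solution of $Y=\Lambda(T,\co Y)$. A fixpoint
$(T,P)^4$ of $S(\Phi)$ is \emph{noncircular} if $P=\Omega(T)$.
\end{definition}

The next lemma contains all that we need to know about blocking.

\begin{lemma}\label{lem-inert}
Suppose that the filter is safe for $\KB$, that $T\subseteq\Gamma(T)$, and that
$\OB{\Gamma(T)}$ is consistent. Then $\Omega(T)=\Gamma(T)$.
\end{lemma}

The theorem follows by exchanging $\Gamma(T)$ for $\Omega(T)$
in~\eqref{eq-star}.

\begin{theorem}\label{main}
Let $\KB$ be a knowledge base, let the filter be safe for $\KB$, and let
$T,P\subseteq A$. Then $(\Mod(T),\Mod(P))$ is a 3-valued MKNF model of $\KB$
that induces $(T,P)$ iff
\begin{enumerate}[(i)]
\item $T\subseteq P$,
\item $(T,P)^4$ is a noncircular fixpoint of $S(\Phi)$, and
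\item $\OB{P^*}$ is consistent.
\end{enumerate}
\end{theorem}

We now show that the theorem fails if any one of the three amendments is
removed. We begin with the knowledge base from Section~\ref{sec-intro}.

\begin{example}[Circular fixpoints]\label{ex-circular}
In Example~\ref{ex-running}, the ontology is empty, so every filter is safe.
Fix any filter, and let $T=\emptyset$, $P=\{b\}$ and $F=\co P=\{a,c\}$. Since
$\add(\emptyset,P)=\emptyset$, we have $\Gamma(P)=T$.

For every $X$, rule~3 puts $a$ in $\extract(T,F,X)$ by (E1). The atom $b$ is
never in this set. Indeed, (E0) fails for $b$ because no $B\subseteq\{a,c\}$
gives $\OB{T,B}\models\neg b$. Condition (E1) fails for $b$ on the head of
rule~1, the negative body of rule~2, and the positive body of rule~3. As
$\add(\emptyset,T)=\add(\{b\},T)=\{a,b\}$, we get $\Lambda(T,F)=\{b\}=P$.

Finally, $P^*=\{a,b,c\}$ and $\OB{P^*}$ is consistent. All the printed
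conditions hold. However, under $(\Mod(T),\Mod(P))$ rule~2 has body $\vu$ and
head $\vf$. The ``if'' direction of the printed theorem thus fails for every
filter.
\end{example}

\begin{example}[Unsafe filters]\label{ex-unsafe}
Let $\pi(\OO)=\neg a\lor b\lor c$, let the only rule be
$\bfK a\leftarrow\Not b,\Not c$, and let $\filter(F)=\wp(F)$, a choice that is
used in~\cite{KY23}. Put $T=P=\{a\}$. The theory $\OB{P}$ is consistent and
entails neither $b$ nor $c$. So \eqref{eq-star} holds, and $(T,P)$ is induced by
a model.

Now take $B=F=\{b,c\}$. Then $\OB{\emptyset,B}$ is consistent and $\OB{T,B}$ is
not, so $\extract(T,F,\emptyset)=A$ by (E0). Hence
$\Lambda(T,F)=\emptyset\ne P$, and $(T,P)^4$ is not a stable fixpoint at all.
The ``only if'' direction of the printed theorem thus fails.

This is not peculiar to the powerset filter. Suppose that a filter on a set $A$
of propositional atoms has $B\in\filter(F)$ with $B\subseteq F\ne A$ and
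$|B|\ge2$. Choose $a\in\co F$ and let $\pi(\OO)=\neg a\lor\bigvee B$. For each
atom of $\co F$, take a rule with that head, an empty positive body, and
negative body $F$. The same calculation applies to $T=P=\co F$.
\end{example}

\begin{example}[Pairs that are not induced]\label{ex-induce}
Let $\pi(\OO)=a$, let the only rule be $\bfK a\leftarrow\bfK a$, and put
$T=P=\emptyset$. The pair $(\{a\},\{a\})$ satisfies \eqref{eq-star} and
$\Mod(\emptyset)=\Mod(\{a\})$, so $(\Mod(T),\Mod(P))$ is a model. However,
$\Gamma(P)=\{a\}\ne T$, so $(T,P)^4$ is not a stable fixpoint.
\end{example}

The chief use of $\Phi$ in~\cite{KY23} is to compute the least stable fixpoint
and then test whether it is a model. With a safe filter, the printed test is
correct for this purpose.

\begin{corollary}\label{cor-least}
The $\preceq^4_p$-least fixpoint of $S(\Phi)$ is noncircular. Suppose that the
filter is safe for $\KB$, and that either $(T,P)^4$ is this least fixpoint or
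$T=P$. Then $(\Mod(T),\Mod(P))$ is an MKNF model that induces $(T,P)$ iff the
printed conditions hold.
\end{corollary}

To keep the printed conditions for all pairs, one can instead let the
approximator recompute its false atoms. Define
\[
 \Phi^\circ(T,F,U,P)\define\Phi\big(T,\ \co{\Omega(T)},\ U,\ P\big).
\]

\begin{corollary}\label{cor-built-in}
The operator $\Phi^\circ$ is a recurrent approximator. Its stable fixpoints are
the noncircular stable fixpoints of $\Phi$, and the two approximators have the
same least stable fixpoint. If the filter is safe for $\KB$, then for all
$T,P\subseteq A$, the pair $(\Mod(T),\Mod(P))$ is an MKNF model that induces
$(T,P)$ iff the printed conditions hold with $\Phi^\circ$ in place of $\Phi$.
\end{corollary}

\section{Summary}\label{sec-summary}

The characterization printed in~\cite{KY23} accepts fixpoints whose false atoms
justify one another, and with an unsafe filter it can lose models. For safe
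filters, we showed that the pairs induced by 3-valued MKNF models are exactly
the noncircular stable fixpoints with $T\subseteq P$ that pass the original
consistency test. Both sides reduce to the equations $T=\Gamma(P)$ and
$P=\Gamma(T)$. The least stable fixpoint is always noncircular, so for safe
filters its computation and its test need no change.

\begin{thebibliography}{99}

\bibitem{Bekic}
H.~Beki\'c.
\newblock Definable operations in general algebras, and the theory of automata
and flowcharts.
\newblock In \emph{Programming Languages and Their Definition}, LNCS 177.
Springer, 1984.

\bibitem{DMT}
M.~Denecker, V.~Marek, and M.~Truszczy\'nski.
\newblock Approximations, stable operators, well-founded fixpoints and
applications in nonmonotonic reasoning.
\newblock In \emph{Logic-Based Artificial Intelligence}. Kluwer, 2000.

\bibitem{JLY}
J.~Ji, F.~Liu, and J.-H. You.
\newblock Well-founded operators for normal hybrid MKNF knowledge bases.
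\newblock \emph{Theory and Practice of Logic Programming}, 17(5--6), 2017.
arXiv:1707.01959.

\bibitem{KY22}
S.~Killen and J.-H. You.
\newblock A fixpoint characterization of three-valued disjunctive hybrid MKNF
knowledge bases.
\newblock arXiv:2208.03087, 2022.

\bibitem{KY23}
S.~Killen and J.-H. You.
\newblock Eliminating unintended stable fixpoints for hybrid reasoning systems.
\newblock arXiv:2307.11286, July 2023.

\bibitem{KY25}
S.~Killen and J.-H. You.
\newblock Eliminating unintended stable fixpoints in approximation fixpoint
theory.
\newblock \emph{CEUR Workshop Proceedings}, volume 4071, paper 15.

\bibitem{KAH}
M.~Knorr, J.~J. Alferes, and P.~Hitzler.
\newblock Local closed world reasoning with description logics under the
well-founded semantics.
\newblock \emph{Artificial Intelligence}, 175(9--10), 2011.

\bibitem{LY17}
F.~Liu and J.-H. You.
\newblock Three-valued semantics for hybrid MKNF knowledge bases revisited.
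\newblock \emph{Artificial Intelligence}, 252, 2017.

\bibitem{LY21}
F.~Liu and J.-H. You.
\newblock Alternating fixpoint operator for hybrid MKNF knowledge bases as an
approximator of AFT.
\newblock arXiv:2105.11071, 2021.

\bibitem{MR}
B.~Motik and R.~Rosati.
\newblock Reconciling description logics and rules.
\newblock \emph{Journal of the ACM}, 57(5), 2010.

\bibitem{Prz}
T.~Przymusinski.
\newblock The well-founded semantics coincides with the three-valued stable
semantics.
\newblock \emph{Fundamenta Informaticae}, 13(4), 1990.

\bibitem{SRG}
A.~Raveendran Nair Sheela, C.~Rey, and F.~De Grancey.
\newblock Hybrid MKNF with classical negation in the rule component.
\newblock arXiv:2607.21202, 2026.

\bibitem{Tarski}
A.~Tarski.
\newblock A lattice-theoretical fixpoint theorem and its applications.
\newblock \emph{Pacific Journal of Mathematics}, 5(2), 1955.

\bibitem{VG}
A.~Van Gelder.
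\newblock The alternating fixpoint of logic programs with negation.
\newblock \emph{Journal of Computer and System Sciences}, 47(1), 1993.

\end{thebibliography}

\appendix

\section{Appendix: Proofs}\label{appendix}

\begin{proof}[Proof of Lemma~\ref{lem-models}]
Call a set $W$ of models of $\pi(\OO)$ \emph{$Y$-closed} if
$\head(r)\in\Th(W)$ for each rule $r$ with $\bodyp(r)\subseteq\Th(W)$ and
$\bodyn(r)\cap Y=\emptyset$. By \eqref{eq-closed}, the set $\Mod(\Gamma(Y))$ is
$Y$-closed. It is the greatest such set. Indeed, let $W$ be $Y$-closed and put
$X=\Th(W)$. Then $W\subseteq\Mod(X)$, so $\Th(\Mod(X))\subseteq X$, and hence
$\add(X,Y)\subseteq X$. Thus $\Gamma(Y)\subseteq X$ and
$W\subseteq\Mod(X)\subseteq\Mod(\Gamma(Y))$.

The value of a head is at least that of its body iff the head is $\vt$ whenever
the body is, and is at least $\vu$ whenever the body is. By the two columns of
the table in Section~\ref{sec-mknf}, an MKNF interpretation $(M',N')$ therefore
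satisfies $\KB$ relative to $(M,N)$ iff
\begin{equation}\label{eq-split}
 \text{$M'$ is $P$-closed and $N'$ is $T$-closed.}
\end{equation}
The greatest pair of sets with property \eqref{eq-split} is
$(\hat M,\hat N)\define(\Mod(\Gamma(P)),\Mod(\Gamma(T)))$. So if
$(M,N)=(\hat M,\hat N)$, then $(M,N)$ is a model. Conversely, if $(M,N)$ is a
model, then it has property \eqref{eq-split}, so $M\subseteq\hat M$ and
$\emptyset\ne N\subseteq\hat N$. From $N\subseteq M$ we get $T\subseteq P$,
hence $\Gamma(P)\subseteq\Gamma(T)$ and $\hat N\subseteq\hat M$. Thus
$(\hat M,\hat N)$ is an MKNF interpretation, and Definition~\ref{def-model}
forces $(M,N)=(\hat M,\hat N)$. This proves the first claim.

If a model $(M,N)$ induces $(T,P)$, apply $\Th$ to the two equalities just
proved. By \eqref{eq-closed}, this gives $T=\Gamma(P)$ and $P=\Gamma(T)$. So
$(M,N)=(\Mod(T),\Mod(P))$, and the rest of \eqref{eq-star} follows from
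$\emptyset\ne N\subseteq M$. Conversely, under \eqref{eq-star} the pair
$(\Mod(T),\Mod(P))$ is an MKNF interpretation. It induces $(T,P)$ by
\eqref{eq-closed}, and it is a model by the first claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-inert}]
Put $Q=\Gamma(T)$ and let $a\in Q$, so that $T\cup\{a\}\subseteq Q$. We check
that $a\notin\extract(T,\co Q,X)$ for every $X$.
\begin{itemize}
\item[(E0)] Let $B\in\filter(\co Q)$ with $B\subseteq\co Q$. By
 \eqref{eq-closed} and safety, $\OB{Q,B}$ has a model. This model satisfies
 both $\OB{T,B}$ and $a$, so $\OB{T,B}\not\models\neg a$.
\item[(E1)] If $\bodyn(r)\subseteq\co Q$ and $\bodyp(r)\subseteq T\cup\{a\}$,
 then $\head(r)\in\add(Q,T)=Q$, so $\head(r)\notin\co Q$.
\end{itemize}
Now let $L=\Lambda(T,\co Q)$. By \eqref{eq-below} we have $L\subseteq Q$, so
$\add(L,T)\subseteq Q$ and $\extract$ removes nothing from $\add(L,T)$. Hence
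$L=\add(L,T)$, which gives $Q\subseteq L$. Thus $Q$ solves
$Y=\Lambda(T,\co Y)$, and by \eqref{eq-below} it contains every solution.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By \eqref{eq-stable} and $P^*=\Gamma(T)$, conditions (i)--(iii) say that
\[
 T\subseteq P,\quad T=\Gamma(P),\quad P=\Omega(T),\quad
 \text{and $\OB{\Gamma(T)}$ is consistent.}
\]
Since $\Omega(T)\subseteq\Gamma(T)$ by \eqref{eq-below}, these conditions imply
the hypotheses of Lemma~\ref{lem-inert}. So does \eqref{eq-star}. In either case
$\Omega(T)=\Gamma(T)$, and then the two lists of conditions coincide.
Lemma~\ref{lem-models} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-least}]
We use the usual argument for nested fixpoints (cf.~\cite{Bekic}). Let $(T,P)^4$
be the least fixpoint and put $Y=\Omega(T)$. Since $P=\Lambda(T,\co P)$, we
have $P\subseteq Y$, and so $\Gamma(Y)\subseteq\Gamma(P)=T$. By
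\eqref{eq-stable},
\[
 S(\Phi)\big((T,Y)^4\big)=(\Gamma(Y),\co Y,\co T,Y)\preceq^4_p(T,Y)^4 .
\]
The least fixpoint therefore lies below $(T,Y)^4$, which gives $Y\subseteq P$.
So it is noncircular, and Theorem~\ref{main} applies when the filter is safe.

If instead $T=P$, the printed conditions give $P^*=\Gamma(T)=\Gamma(P)=T=P$.
Hence \eqref{eq-star} holds and Lemma~\ref{lem-models} applies. The converse is
contained in Theorem~\ref{main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-built-in}]
As $\Lambda$ is antitone in $T$, so is $\Omega$. Thus $\Phi^\circ$ is a
composition of $\preceq^4_p$-monotone maps. Its first three components are
those of $\Phi$, so it is a recurrent approximator and gives the same $P^*$.
Since $\Lambda(T,\co{\Omega(T)})=\Omega(T)$, we obtain, as in
\eqref{eq-stable},
\[
 S(\Phi^\circ)(T,F,U,P)=\big(\Gamma(P),\ \co P,\ \co T,\ \Omega(T)\big).
\]
The fixpoints of this operator are exactly the noncircular fixpoints of
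$S(\Phi)$. They include the least fixpoint of $S(\Phi)$ by
Corollary~\ref{cor-least}. The last claim is now Theorem~\ref{main}.
\end{proof}

\end{document}
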